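\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A stationary workload without renovating events for saturated queues with impatience and i.i.d.\ service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single-server queue with impatient customers whose server is never at rest, so that neither monotonicity nor renovating events are available. Service times are i.i.d.\ and independent of the inter-arrival and patience times, which are only stationary and ergodic; all are integrable. We prove that if the queue is saturated (overloaded, with finite total idle time) and the service law is non-arithmetic, then there is exactly one stationary workload, and it is a function of the past input. It attracts every initial condition in probability, although coupling never occurs. No density is assumed. For the underlying unreflected recursion in overload, we give a necessary and sufficient condition, covering arithmetic laws as well, for a stationary solution to exist on the input space. We deduce existence and uniqueness for $GI/GI/1+GI$ queues with non-arithmetic service in which a patience time can reach an inter-arrival time. We also obtain them, at every load, for the queue with multiple vacations when vacations and services have the same non-arithmetic law, bounded away from zero.
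\end{abstract}

\section{Introduction}

We study the stationary regime of single-server queues whose server never stops working. A link that carries real-time packets may be in this situation when it is overloaded and drops the packets that would miss their deadline. It is also in this situation, at any load, when it fills the gaps of a primary stream with secondary traffic. Let $\sigma_n$ and $D_n$ be the service and patience times of the $n$th customer, and $\tau_n$ the time until the next arrival. Under the FIFO discipline and without vacations, the workload obeys
\begin{equation}\label{Q}
W_{n+1}=\big[W_n+\sigma_n\one_{\{W_n\le D_n\}}-\tau_n\big]^+ .
\end{equation}
The stability questions are those that Loynes \cite{Loynes} answered for patient customers. Is there a unique stationary workload? Is it a function of the input? Is the initial state forgotten? His scheme does not apply, since the map in \eqref{Q} is neither monotone nor continuous.

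Baccelli, Boyer and H\'ebuterne \cite{BBH} treated independent input by Markov chain methods. For stationary ergodic input, Moyal \cite{Moyal10} used the renovating events of Borovkov \cite{Borovkov78} to obtain a unique solution on the input space. His condition is that, with positive probability, all earlier customers must have left when a customer arrives. For independent input it suffices that $\PP(\sigma_0<\tau_0)>0$ \cite[Theorem 3]{Moyal17}. Boumahdaf \cite{Boumahdaf}, whose paper is our starting point, added server vacations and gave a condition of the same type for an auxiliary recursion. Outside such conditions, solutions have been sought on an enlarged probability space \cite{Flipo,AK,Moyal10,Moyal15}. The explicit construction of \cite{Moyal15} requires the set of possible states to shrink to a finite set, as happens for lattice input. The results on the input space all rest on the exact merging of trajectories. When the server never rests, the map is a piecewise translation, it contracts nothing, and in general trajectories do not merge.

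We treat this regime when the service times are i.i.d.\ and independent of the arrival and patience times, which are stationary and ergodic. All variables are integrable. Theorem~\ref{thm:main} concerns \eqref{Q} without the positive part, with $0<\EE\tau_0<\EE\sigma_0$. It states that a stationary solution exists on the input space \emph{if and only if} the service law is non-arithmetic, or it has span $h$ and $\tau_0$ is a coboundary modulo $h$. In the non-arithmetic case the solution is unique, even on enlarged spaces, and attracts every initial condition in probability. The convergence is not almost sure, and there is no coupling. No smoothness is needed: one may take periodic arrivals, a constant patience, and service times with the two values $1$ and $\sqrt2$.

For non-arithmetic service this yields a dichotomy for the queue (Theorem~\ref{thm:queue}): either every stationary workload returns to zero, or there is a single stationary workload and it is a function of the input. It also gives existence and uniqueness for i.i.d.\ input with $\PP(\tau_0\le D_0)>0$ (Theorem~\ref{thm:iid}), and for two vacation models described in Section~\ref{sec:vac}.

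The closest earlier result is due to Gorodetski and Kleptsyn \cite{GK}. They showed that a double rotation of the circle, composed with independent \emph{uniformly distributed} rotations, brings trajectories together for most of the time. We borrow their mechanism. The distance between two trajectories is a slowed-down random walk, which should stay for a time of order $1/\eps$ at distance $\eps$, and $1/\eps$ is not integrable. With uniform noise these holding times are geometric and can be computed. With a singular service law and an arbitrary environment there is no such estimate: two trajectories might come close precisely when a deadline is about to separate them.

We get round this with a third trajectory. If two stationary trajectories were distinct, then three of them would lie within $\eps$ of one deadline at a rate at least of order $\eps$. But a service time changes at most two of the three mutual distances, and an inequality of Loomis--Whitney type \cite{Finner} then shows that this rate is $o(\eps)$. We also use the reflected walk $r\mapsto|r-\sigma|$ of Feller \cite[VI.11]{Feller} and Knight \cite{Knight}. The arithmetic obstruction is the one known from Tsirelson's equation \cite{Yor}. For constant patience and i.i.d.\ arrivals, the unreflected recursion is an oscillating random walk. A stationary \emph{law} is then known explicitly \cite{Borovkov81,Vysotsky}, but this does not tell whether the state is a function of the input.

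Section~\ref{sec:model} sets up the model and Section~\ref{sec:stab} contains the stability results. Section~\ref{sec:iid} deals with i.i.d.\ input and Section~\ref{sec:vac} with vacations. The proofs are collected in the appendix.

\section{Description of the model}\label{sec:model}

\subsection{The probability space}

The \emph{input} is a sequence $(\tau_n,D_n,\sigma_n)_{n\in\ZZ}$, defined on its canonical space $(\Omega,\mathscr A,\PP)$ with shift $\theta$. We put $T_0=0$ and $T_{n+1}=T_n+\tau_n$, and we call $e=(\tau_n,D_n)_{n\in\ZZ}$ the \emph{environment}. The first two of the following assumptions are always in force.

\begin{description}
\item[H.1] The environment is stationary and ergodic, $\tau_0$ and $D_0$ are integrable, and $\EE\tau_0>0$.
\item[H.2] The $\sigma_n$ are i.i.d.\ and independent of $e$. Their law $B$ is carried by $(0,\infty)$ and has finite mean $\beta$.
\item[H.3] $\EE\tau_0<\beta$.
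\end{description}

The law $B$ is \emph{arithmetic} if it is carried by $h\ZZ$ for some $h>0$, and the largest such $h$ is its \emph{span}.

\subsection{The workload sequence}

Whenever we speak of the queue \eqref{Q}, the variables $\tau_n$, $D_n$ and $W_n$ are non-negative. The amount added by the positive part is the idle time of the server between $T_n$ and $T_{n+1}$. Removing it gives the \emph{free recursion}
\begin{equation}\label{F}
X_{n+1}=f_n(X_n):=X_n+\sigma_n\one_{\{X_n\le D_n\}}-\tau_n ,
\end{equation}
in which $X_n$, $\tau_n$ and $D_n$ may have either sign. The \emph{decision} at time $n$ is $a_n=\one_{\{X_n\le D_n\}}$. It is an acceptance if $a_n=1$ and a rejection otherwise. We write $W^w_n$ and $X^x_n$ for the sequences started at time $0$ from $w$ and $x$.

\begin{definition}
A \emph{weak solution} of a recursion is a two-sided sequence that satisfies it and is jointly stationary with the input, on some probability space. It is \emph{strong} if its value at time $0$ is a measurable function of the input. A strong solution is \emph{the unique solution} if every weak solution is almost surely equal to it.
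\end{definition}

Under H.1--H.3, the ergodic theorem shows that the stationary sequences
\[
\overline X_n=\sup_{j<n}\Big(D_j+\sigma_j-\sum_{j\le i<n}\tau_i\Big),\qquad
\underline X_n=\inf_{j<n}\Big(D_j-\tau_j+\sum_{j<i<n}(\sigma_i-\tau_i)\Big)
\]
are finite; the first does not need H.3. By looking at the last rejection and the last acceptance before $n$, we see that a solution of \eqref{F} on $[s,n]$ satisfies
\begin{equation}\label{bounds}
\min\Big\{X_s+\sum_{s\le i<n}(\sigma_i-\tau_i),\ \underline X_n\Big\}\le X_n\le
\max\Big\{X_s-\sum_{s\le i<n}\tau_i,\ \overline X_n\Big\}.
\end{equation}
In the same way, $0\le W^w_n\le w\vee\overline X_n$.

\section{Stability}\label{sec:stab}

We assume H.1--H.3 up to and including Theorem~\ref{thm:main}. We first prove uniqueness in law, and then show that the solution carries no randomness beyond the input.

\begin{definition}
A two-sided solution $X$ of \eqref{F}, not necessarily stationary, is \emph{regular} if the family $(X_n)$ is tight and $X$ is \emph{non-anticipating}. The latter means that, for each $n$, the sequence $(\sigma_j)_{j\ge n}$ is independent of the $\sigma$-field $\mathscr F_n$ generated by $e$, $(X_j)_{j\le n}$ and $(\sigma_j)_{j<n}$.
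\end{definition}

\begin{lemma}\label{lem:causal}
Every weak solution of \eqref{F} is regular.
\end{lemma}

\begin{lemma}\label{lem:law}
Let $B$ be non-arithmetic. Then \eqref{F} has a regular solution, and all regular solutions have the same joint law with the input. This law is stationary and ergodic, and $\PP(X_0\in I\mid e)\le |I|/\beta$ for every interval $I$.
\end{lemma}

Two estimates serve to compare three solutions. The first is an adapted form of the inequality of Loomis--Whitney and Finner \cite{Finner}.

\begin{lemma}\label{lem:finner}
Three particles undergo a bounded number of moves. In each move, a variable with law $B$, independent of the past, is added to the positions of a set of particles determined by the past. Each particle is moved at most $N$ times. For each of the three pairs $p$, list in order the variables received by the first particle and not by the second, and those received by the second and not by the first. Complete both lists to length $N$ with extra independent variables of law $B$, and call the result $\zeta_p$. Then each $\zeta_p$ has law $B^{\otimes 2N}$, and for non-negative measurable functions $F_p$,
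\[
\EE\prod_p F_p(\zeta_p)^{1/2}\le\prod_p\big(\EE F_p(\zeta_p)\big)^{1/2}.
\]
\end{lemma}

Let $S$ and $S'$ be independent random walks started from $0$ with step law $B$. Given $N$ and $\eps$, put
\begin{equation}\label{Z}
Z(x)=\#\big\{(j,k):\ 0\le j,k<N,\ |x+S_j-S'_k|\le\eps\big\}.
\end{equation}
The second estimate selects a time scale $N$ suited to $\eps$. This choice is what allows us to dispense with smoothness and Diophantine conditions.

\begin{lemma}\label{lem:kernel}
Let $B$ be non-arithmetic and $A>2/\beta$. For each $\eps\in(0,1/A)$ there are an integer $N$ and a positive measure $\lambda_\eps$ on $\RR$, of mass at most $42A$, such that $G(x)=\int e^{i\xi x}\lambda_\eps(d\xi)$ is non-negative and
\[
\EE Z(x)\le N\eps\,G(x),\qquad \PP\big(Z(x)>0\big)\le G(x)/A\qquad(x\in\RR).
\]
Moreover, $\limsup_{\eps\to0}\lambda_\eps([-R,R])\le 46/\beta$ for every $R$.
\end{lemma}

The next proposition is the main step.

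\begin{proposition}\label{prop:strong}
If $B$ is non-arithmetic, the regular solution $X$ of \eqref{F} is strong.
\end{proposition}

\begin{lemma}\label{lem:attract}
Let $B$ be non-arithmetic. For $l\ge1$ and $n\in\ZZ$, let $X^{(l)}_n$ be a function of $e$ and $(\sigma_j)_{j<n}$. Suppose that
\[
\lim_{K\to\infty}\ \sup_n\ \limsup_{l\to\infty}\PP\big(|X_n^{(l)}|>K\big)=0,
\]
and that $X^{(l)}_{n+1}-f_n(X^{(l)}_n)\to0$ in probability for each $n$. Then $X_0^{(l)}\to X_0$ in probability. This applies in particular if $X^{(l)}$ solves \eqref{F} from time $s_l$ and value $x_l$, where $(x_l)$ is a bounded real sequence and the $s_l$ are functions of $e$ that tend a.s.\ to $-\infty$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume H.1--H.3.
\begin{enumerate}
\item[(a)] If $B$ is non-arithmetic, then \eqref{F} has a strong solution $X$, which is the unique solution. The variable $X_0$ is a function of $(\tau_n,D_n,\sigma_n)_{n<0}$, and $X^x_n-X_n\to0$ in probability, uniformly for $x$ in compact sets. However, for every $x$, almost surely
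\[
X^x_n\ne X_n\ \text{ for all } n\ge0,\qquad \limsup_{n\to\infty}|X^x_n-X_n|>0 .
\]
\item[(b)] If $B$ is arithmetic with span $h$, then \eqref{F} has a strong solution if and only if there is a measurable function $\phi$ of the environment such that
\begin{equation}\label{cob}
\tau_0+\phi\circ\theta-\phi\in h\ZZ\quad\text{a.s.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
In case (a), the proof shows that $\PP\big(X_n=\Phi(e,\sigma_0,\dots,\sigma_{n-1})\big)=0$ for every measurable $\Phi$. Thus $X$ has no renovating event of positive probability. In case (b), for constant $\tau_n$ and $D_n$, condition \eqref{cob} reads $\tau_0\in h\ZZ$.
\end{remark}

We return to the queue.

\begin{definition}
The queue \eqref{Q} is \emph{saturated} if H.3 holds and, when it is started empty, its total idle time is a.s.\ finite.
\end{definition}

Under H.3, it is enough that the queue empties only finitely many times. This is so whenever $\sup_{j<0}(T_j+\sigma_j\wedge D_j)>0$ a.s., that is, whenever the necessary condition for regeneration found in \cite{Moyal10} fails.

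\begin{theorem}\label{thm:queue}
Assume H.1 and H.2, and let $B$ be non-arithmetic.
\begin{enumerate}
\item[(a)] If the queue is saturated, the sequence $X$ of Theorem~\ref{thm:main} is non-negative and is the unique solution of \eqref{Q}. For every $w\ge0$ we have $W^w_n-X_n\to0$ in probability, while a.s.\ $W^w_n\neq X_n$ for all $n\ge0$.
\item[(b)] If the queue is not saturated, every weak solution of \eqref{Q} a.s.\ vanishes infinitely often.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:inv}
Suppose that H.3 holds and $\tau_0\le\sigma_0\wedge D_0$ a.s. Then $f_n$ maps $[0,\infty)$ into itself, and a solution of \eqref{F} enters $[0,\infty)$ after any rejection. So \eqref{Q} and \eqref{F} have the same weak solutions, and both parts of Theorem~\ref{thm:main} apply to the queue.
\end{remark}

\section{Independent and identically distributed case}\label{sec:iid}

With i.i.d.\ input, Theorem~\ref{thm:main} also gives information on unsaturated queues, because a long run of suitable customers behaves like a saturated queue. This lets us remove the usual condition $\PP(\sigma_0<\tau_0)>0$.

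\begin{theorem}\label{thm:iid}
Assume H.1 and H.2. Suppose that the pairs $(\tau_n,D_n)$ are i.i.d., that $\tau_0>0$ a.s., that $B$ is non-arithmetic, and that $\PP(\tau_0\le D_0)>0$. Then \eqref{Q} has a strong solution $W$, which is the unique solution, and $W^w_n-W_n\to0$ in probability for every $w\ge0$. If $\PP(\tau_0>\sigma_0\wedge D_0)>0$, then a.s.\ $W_n^w=W_n$ for large $n$. Otherwise, a.s.\ $W_n^w\ne W_n$ for all $n\ge0$.
\end{theorem}

\begin{remark}
Neither of the last two hypotheses can simply be dropped. If $\tau_n=D_n=1$ and $\sigma_n=\sqrt2$, then \eqref{cob} fails and there is no strong solution. If $\tau_n=1$, $D_n=0$ and $B$ is uniform on $(1,2)$, then acceptances and rejections alternate in any stationary regime. No stationary function of an i.i.d.\ sequence can do this.
\end{remark}

\section{The case of a server that takes vacations}\label{sec:vac}

Vacations can keep the server occupied at any load. As in \cite{Boumahdaf}, the workload includes the residual vacation time, and a vacation is indexed by the inter-arrival interval in which it starts.

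\subsection{Impatient customers and multiple vacations}

Whenever the server has nobody to serve, it transmits a secondary packet whose length has the same law as a service time. Let $(V_{n,j})_{n\in\ZZ,\,j\ge1}$ be i.i.d.\ with law $B$ and independent of the other data; they are now part of the input. With $y_n=W_n+\sigma_n\one_{\{W_n\le D_n\}}-\tau_n$, the workload $W_n\ge0$ obeys
\begin{equation}\label{MV}
W_{n+1}=y_n+\sum_{j=1}^{J_n}V_{n,j},\qquad
J_n=\min\Big\{J\ge0:\ y_n+\sum_{j=1}^{J}V_{n,j}>0\Big\}.
\end{equation}

\begin{corollary}\label{cor:mv}
Assume H.1 and H.2, with $\tau_0>0$ and $D_0\ge0$, and suppose that $B$ is carried by $[b,\infty)$ for some $b>0$. The load is arbitrary. If $B$ is non-arithmetic, then \eqref{MV} has a strong solution $W$, which is the unique solution. For every $w\ge0$, $W^w_n-W_n\to0$ in probability, while a.s.\ $W^w_n\ne W_n$ for all $n\ge0$. If $B$ has span $h$, then \eqref{MV} has a strong solution if and only if \eqref{cob} holds.
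\end{corollary}

\begin{remark}
The conclusion may fail if vacations have a different law. Take $\tau_n=1$, $D_n=0.1$, services uniform on $(1.2,1.5)$ and vacations uniform on $(0.05,0.1)$. Acceptances and rejections again alternate, so there is no strong solution. We do not classify such models.
\end{remark}

\subsection{Patient customers and long single vacations}

For patient customers, the single vacation recursion of \cite{Boumahdaf} is
\begin{equation}\label{SV}
W_{n+1}=\big[W_n+\sigma_n-\tau_n+V_n\one_{\{W_n+\sigma_n-\tau_n\le0\}}\big]^+ .
\end{equation}
The stability theorem of that paper requires $\EE V_0<\EE\tau_0$. The next result covers long vacations. Here the vacations play the part of the service times in H.2, and the service times themselves may be dependent.

\begin{corollary}\label{cor:sv}
Let $(\tau_n,\sigma_n)$ be stationary, ergodic and integrable, with $\EE\sigma_0<\EE\tau_0$. Let the $V_n$ be i.i.d., positive, integrable, non-arithmetic and independent of this sequence. Suppose that $V_0\ge\tau_0-\sigma_0$ a.s. Then all conclusions of Theorem~\ref{thm:main}(a) hold for \eqref{SV}, for non-negative initial values.
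\end{corollary}

\appendix
\section{Proofs}

\subsection{Facts from renewal theory}

We use the following forms of the renewal theorem \cite[Chapter XI]{Feller}. Let $B$ be non-arithmetic. As $t\to\infty$, the overshoot of $S$ over $t$ converges in law to $B^r(x)=\beta^{-1}\int_0^x(1-B(y))\,dy$. For a bounded interval $I$, the sum $\sum_k\PP(S_k\in t+I)$ is bounded in $t$ and tends to $|I|/\beta$. Hence
\begin{equation}\label{blackwell}
\limsup_{N\to\infty}\frac1N\sum_{j,k<N}\PP(x+S_j-S'_k\in I)\le\frac{|I|}{\beta},
\end{equation}
and these averages are bounded uniformly in $x$ and $N$. It also follows that the stationary renewal process with gap law $B$ is mixing under translations. If instead $B$ has span $h$ and $x\in h\ZZ$, the walks $x+S$ and $S'$ a.s.\ have a common point.

We call \emph{chase} the following exploration of $x+S$ and $S'$. Start from the indices $(0,0)$, and always advance by one step the walk that is behind (the first one in case of a tie). The distance between the current points is the Markov chain $r\mapsto|r-\sigma|$. We shall use this property:
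\begin{equation}\label{chase}
\begin{gathered}
\text{if $|x+S_j-S'_k|\le\eps$, the chase visits some $(j',k')$}\\
\text{with $j'\le j$, $k'\le k$ and $|x+S_{j'}-S'_{k'}|\le\eps$.}
\end{gathered}
\end{equation}
To see it, take the last pair visited in $[0,j]\times[0,k]$. Suppose, say, that it is $(j,k')$ and that the first walk is advanced next. Then $x+S_j\le S'_{k'}\le S'_k\le x+S_j+\eps$. The other case is symmetric.

\subsection{Proof of Lemma~\ref{lem:causal}}

Tightness is clear. By ergodic decomposition we may assume that the solution and the input are jointly ergodic. Acceptances have positive probability, since otherwise $X_n\to-\infty$. Hence $u=\inf\{D_j-X_j:\ j<0,\ a_j=1\}$ is a.s.\ a finite constant, and
\[
X_0=\inf\Big\{D_j+\sum_{j\le i<0}(a_i\sigma_i-\tau_i):\ j<0,\ a_j=1\Big\}-u .
\]
Let $\mathscr G_k$ be generated by $e$ and $(a_j,\sigma_j)_{-k\le j<0}$. The formula shows that $\mathscr F_0=\bigvee_k\mathscr G_k$ up to null sets, and that $a_0$ is measurable with respect to this $\sigma$-field.

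Write $\mathrm H$ for entropy and $\mathrm I$ for mutual information. Then $h_k=\mathrm H(a_0\mid\mathscr G_k)$ tends to $0$, and $i_k=\mathrm I(\sigma_0;\mathscr G_k)$ is non-decreasing. By stationarity and H.2,
\[
i_k=\mathrm I(\sigma_k;\,a_0,\dots,a_{k-1}\mid e,\sigma_0,\dots,\sigma_{k-1}).
\]
Put $H_k=\mathrm H(a_0,\dots,a_{k-1}\mid e,\sigma_0,\dots,\sigma_{k-1})$. The chain rule gives $H_{k+1}\le H_k-i_k+h_k$. Since $H_0=0$ and $H_n\ge0$, we get $\sum_{k<n}i_k\le\sum_{k<n}h_k=o(n)$. So every $i_k$ vanishes, and $\sigma_0$ is independent of $\mathscr F_0$. The claim follows by stationarity and induction. \qed

\subsection{Proof of Lemma~\ref{lem:law}}

\paragraph{The service epochs form a stationary renewal process.}
Let $X$ be regular. Both decisions occur at arbitrarily negative times, since otherwise $|X_n|\to\infty$ as $n\to-\infty$, which contradicts tightness. Put $U_n=T_n+X_n$ and $c_n=T_n+D_n$, so that
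\[
U_{n+1}=U_n+\sigma_n\one_{\{U_n\le c_n\}},\qquad c_n/n\to\EE\tau_0\quad(n\to\pm\infty).
\]
Thus $U_n\to-\infty$ as $n\to-\infty$, and there are infinitely many acceptances in the future. Let $\Pi=\{U_n:n\in\ZZ\}$. Given $\mathscr F_n$, the gaps of $\Pi$ to the right of $U_n$ are i.i.d.\ with law $B$, because each decision is made before the corresponding service time is revealed. Letting $n\to-\infty$, the renewal theorem shows that $\Pi$ is a stationary renewal process independent of $e$. Since $X_0\in\Pi$, this gives the density bound.

This step remains valid if ties $X_n=D_n$ are resolved arbitrarily, provided that the decisions up to time $n$ are included in $\mathscr F_n$. It then shows that ties have probability zero, because $c_n\notin\Pi$ a.s.

\paragraph{A monotone recursion.}
Now let $\Pi=\{\dots<P_0\le0<P_1<\dots\}$ be any stationary renewal process with gap law $B$, independent of $e$. Put $\kappa_n=\min\{k:P_k>c_n\}$. Writing $U_n=P_{k_n}$ leads to
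\begin{equation}\label{index}
k_{n+1}=k_n+\one_{\{k_n<\kappa_n\}} .
\end{equation}
This map is non-decreasing and $1$-Lipschitz in $k_n$. Call a two-sided solution of \eqref{index} \emph{proper} if both decisions occur at arbitrarily negative times. Define
\[
\overline k_n=\sup_{j<n}\kappa_j,\qquad \underline k_n=\inf_{j<n}(\kappa_j+n-1-j).
\]
As $n\to-\infty$, the ratios $\kappa_n/n$, $\overline k_n/n$ and $\underline k_n/n$ all tend to $p=\EE\tau_0/\beta\in(0,1)$. As in \eqref{bounds}, a solution on $[s,n]$ satisfies
\[
\min\{k_s+n-s,\ \underline k_n\}\le k_n\le\max\{k_s,\ \overline k_n\},
\]
and a two-sided solution is proper if and only if $\underline k\le k\le\overline k$.

Fix $q\in(p,1)$. For $s<0$, let $k^{(s)}$ solve \eqref{index} from time $s$, starting at the first point of $\Pi$ to the right of $q\beta s$. Then $k_s^{(s)}\sim qs$ as $s\to-\infty$. For each $n$ we therefore have $\underline k_n\le k_n^{(s)}\le\overline k_n$ eventually, so every limit point of $k^{(s)}$ is a proper solution. Also $k^{(s)}_s\le\underline k_s$ eventually, so that $k^{(s)}$ lies below every proper solution. Hence $k^{(s)}$ converges to the least proper solution $k^-$. The set of proper solutions is compact and closed under maxima, so there is also a greatest one, $k^+$.

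\paragraph{Existence.}
Put $X_n=P_{k_n^-}-T_n$. At an acceptance let $\sigma_n=P_{k_n^-+1}-P_{k_n^-}$. At a rejection let $\sigma_n=\sigma^*_n$, where $\sigma^*$ is an auxiliary i.i.d.\ sequence with law $B$. If we make the same construction with $k^{(s)}$, the service times from any time $n\ge s$ on are i.i.d.\ and independent of $e$ and of the history up to $n$. This property passes to the limit. So $X$ is a non-anticipating solution of \eqref{F}, and its input has the required law.

The sequence $(\theta^ne,\Pi-T_n)$ is stationary. It is ergodic because $e$ is ergodic, $\Pi$ is mixing and $T_n\to\infty$. The triple $(e,X,\sigma)$ is a factor of the product of this sequence with $\sigma^*$, so it is stationary and ergodic.

\paragraph{Uniqueness.}
The sequence $k_n^+-k_n^-$ is stationary and non-increasing. By ergodicity it equals a deterministic constant $g$. It follows that the proper solutions are exactly $k^-+i$ for $0\le i\le g$, and that they all make the same decisions $a_n$. By ergodicity again, the numbers
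\[
u_i=\inf\{c_n-P_{k_n^-+i}:\ n\in\ZZ,\ a_n=1\},\qquad 0\le i\le g,
\]
are deterministic.

Suppose that $g\ge1$. Then $X_n+\sigma_n\le D_n$ whenever $X_n\le D_n$. As $\sigma_n$ is independent of $(X_n,D_n)$, this forces $u_0>0$. For $0<t<u_0$, the points $P_{k^-_n}+t$ form a proper solution for $(e,\Pi+t)$, and the corresponding infimum is $u_0-t$. But $(e,\Pi+t)$ has the law of $(e,\Pi)$. So $u_0-t\in\{u_0,\dots,u_g\}$ for all such $t$, which is absurd.

Hence the proper solution is unique. By the first step, every regular solution is the same function of $e$ and of its own $\Pi$. This determines the law of $(e,X_n)$ for every $n$. By non-anticipation, it determines the joint law of $X$ and the input. \qed

\subsection{Proof of Lemma~\ref{lem:finner}}

We may assume that the $F_p$ are bounded. Regard each extra variable as a further move, which concerns only its own pair. At any stage, let $M_p$ be the integral of $F_p$ against $B$ in those coordinates of $\zeta_p$ that are not yet filled. A move fills at most one coordinate of $\zeta_p$, determined by the past, with a fresh variable. So $M_p$ is a martingale, and $\zeta_p$ has law $B^{\otimes2N}$.

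A subset of three particles separates at most two of the three pairs. Therefore each move changes at most two of the $M_p$. By the conditional Cauchy--Schwarz inequality, $\prod_pM_p^{1/2}$ is a supermartingale. Comparing its initial and final values gives the result. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

Put $\Gamma(N)=\sum_{j,k<N}\PP(|S_j-S'_k|\le\eps)$. We have $\Gamma(1)=1>A\eps$, while $\Gamma(N)<AN\eps$ for large $N$ by \eqref{blackwell}. So there is a power of two $N$ with
\[
\Gamma(N)\ge AN\eps,\qquad \Gamma(2N)\le 2AN\eps .
\]
Since $\Gamma(2N)\ge1$, we have $N\to\infty$ as $\eps\to0$.

Let $\Psi(y)=(3-|y|)^+$. Then $\Psi\ge1$ on $[-2,2]$, and its Fourier transform satisfies $0\le\widehat\Psi\le9$. Let $\varphi$ be the characteristic function of $B$, and define
\[
G(x)=\frac1{N\eps}\sum_{j,k<2N}\EE\,\Psi\Big(\frac{x+S_j-S'_k}{\eps}\Big),\qquad
\lambda_\eps(d\xi)=\frac{\widehat\Psi(\eps\xi)}{2\pi N}\Big|\sum_{j<2N}\varphi(\xi)^j\Big|^2d\xi .
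\]
Fourier inversion gives $G(x)=\int e^{i\xi x}\lambda_\eps(d\xi)$. The bound on $\EE Z(x)$ is immediate.

Stop the chase when the two current points are first within $\eps$ of each other. By \eqref{chase}, on $\{Z(x)>0\}$ this happens at indices smaller than $N$. The later increments are independent of the stopped chase. On average they produce at least $\Gamma(N)$ pairs of indices below $2N$ whose points are within $2\eps$. Thus $N\eps G(x)\ge\PP(Z(x)>0)\,\Gamma(N)$, which is the second bound.

Let $v_i$ be the mean number of $j<2N$ with $S_j\in[i\eps,(i+1)\eps)$. The mass of $\lambda_\eps$ is $G(0)$, and
\[
N\eps\,G(0)\le3\sum_{|l|\le3}\sum_iv_iv_{i+l}\le21\sum_iv_i^2\le21\,\Gamma(2N)\le42AN\eps .
\]

Finally, choose $\xi_0>0$ such that $|1-\varphi(\xi)|\ge\beta|\xi|/2$ for $|\xi|\le\xi_0$. Then
\[
\lambda_\eps([-\xi_0,\xi_0])\le\frac9{2\pi N}\int_\RR\min\Big\{2N,\frac4{\beta|\xi|}\Big\}^2d\xi=\frac{144}{\pi\beta}<\frac{46}\beta .
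\]
On $\xi_0\le|\xi|\le R$ the function $|1-\varphi|$ is bounded below, because $B$ is non-arithmetic. This set therefore has mass $O(1/N)$. \qed

\subsection{Proof of Proposition~\ref{prop:strong}}\label{app:strong}

Let $Y$ be a copy of $X$, conditionally independent of $X$ given the input. We must show that $X=Y$. The conditional law of $(X_j)_{j\le n}$ given the input depends only on $e$ and $(\sigma_j)_{j<n}$. So the pair $(X,Y)$ is non-anticipating, and it is jointly stationary with the input.

Let $\mathscr D$ be the event that $X$ and $Y$ make different decisions at some time. Outside $\mathscr D$, the difference $X_n-Y_n$ is constant in $n$. This constant is zero, since by ergodicity the empirical laws of $X$ and $Y$ have the same limit.

Suppose then that $\PP(\mathscr D)>0$. By Poincar\'e recurrence, on $\mathscr D$ there are a.s.\ infinitely many disagreements in both directions of time. So $\mathscr D$ is invariant and is determined by the past of any time. Conditioning on $\mathscr D$ preserves stationarity, non-anticipation and the symmetry between $X$ and $Y$. By ergodicity, it also preserves the joint law of $X$ and the input. From now on we assume that $\PP(\mathscr D)=1$.

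\paragraph{Step 1: two trajectories are often separated at short distance.}
When the decisions agree, $|X_n-Y_n|$ does not change. When they differ, the lower trajectory accepts, and the distance $r$ becomes $|r-\sigma_n|$. Let $\nu$ be the law of $|X_0-Y_0|$ given a disagreement at time $0$. By stationarity, $\nu$ is invariant for the chain $r\mapsto|r-\sigma|$, and clearly $\nu(\{0\})=0$.

Realize this stationary chain as the chase of $S$ and $r+S'$, where $r$ has law $\nu$. There are a.s.\ no ties. The point $S_j$ is advanced at step $j+n_j$, where $n_j=\#\{k:r+S'_k<S_j\}$. At that step the chain equals the overshoot $O_j$ of $r+S'$ over $S_j$. Counting the first $3J$ steps gives
\[
3J\,\nu([0,\eps])\ge\sum_{j<J}\PP(O_j\le\eps)-J\,\PP(n_J>2J).
\]
Since $n_J/J\to1$ a.s., the renewal theorem yields $\nu([0,\eps])\ge B^r(\eps)/3$. Now $B^r(\eps)\sim\eps/\beta$, and $X$ and $Y$ play symmetric roles. So there is $\gamma>0$ such that, for small $\eps$,
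\begin{equation}\label{two}
\PP(X_0\le D_0<Y_0\le X_0+\eps)\ge\gamma\eps .
\end{equation}

\paragraph{Step 2: a third trajectory.}
Let $(Y',\sigma')$ be a copy of $(Y,\sigma)$, conditionally independent of it given $(e,X)$. The enlarged system is stationary. Define
\[
E_n=\big\{X_n\le D_n,\ \text{ and }\ Y_n,Y'_n\in(D_n,X_n+\eps]\big\}.
\]
Put $q=\PP(D_0<Y_0\le X_0+\eps\mid e,X)$ and $C=\{0\le D_0-X_0\le\eps\}$. Then $\EE[q\one_C]\ge\gamma\eps$ by \eqref{two}, and $\PP(C)\le\eps/\beta$ by Lemma~\ref{lem:law}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lower}
\PP(E_0)=\EE[q^2\one_C]\ge\gamma^2\beta\,\eps .
\end{equation}
We shall contradict this by showing that $\PP(E_0)=o(\eps)$.

Let $\mathscr H_n$ be generated by $e$, $(X_j,Y_j,Y'_j)_{j\le n}$ and $(\sigma_j,\sigma'_j)_{j<n}$. We claim that, given $\mathscr H_n$:
\begin{itemize}
\item if $X$ accepts at time $n$, then $\sigma_n=\sigma'_n$ has law $B$;
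\item if $X$ rejects at time $n$, then $(\sigma_n,\sigma'_n)$ has law $B\otimes B$.
\end{itemize}
Indeed, write $\mathcal P=((Y_j)_{j\le n},(\sigma_j)_{j<n})$, and let $\mathcal P'$ be its copy. The future of $X$ is a function of $e$, $X_n$ and $(\sigma_j)_{j\ge n}$. So it is conditionally independent of $\mathcal P$ given $(e,(X_j)_{j\le n})$, and hence of $(\mathcal P,\mathcal P')$. At an acceptance $\sigma_n=\sigma'_n=X_{n+1}-X_n+\tau_n$, which proves the first assertion. At a rejection $X$ does not depend on $\sigma_n$, so $\sigma_n$ has law $B$ given $(e,X,\mathcal P)$. Conditional independence of the two copies then gives the second.

Apart from the common translation by $-\tau_n$, the triple $(X,Y,Y')$ therefore evolves by moves as in Lemma~\ref{lem:finner}. There is one move when $X$ accepts. When $X$ rejects there are two, for $Y$ and then for $Y'$, each of which may be void.

Apply that lemma conditionally on $\mathscr H_0$, over the times $0\le n<N$. For each pair of trajectories, let $S$ and $S'$ be the partial sums of its two lists. The difference of the pair at time $n$ is its initial value plus $S_j-S'_k$, for some $j,k\le n$. The sum $j+k$ increases whenever the pair is \emph{split}, that is, whenever one member receives a variable that the other does not.

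\paragraph{Step 3: the difference $\Delta_n=Y_n-Y'_n$ has a density.}
For a bounded interval $I$, the preceding description gives
\[
N\,\PP\big((Y,Y')\text{ is split at time }0,\ \Delta_0\in I\big)\le\sum_{j,k<N}\PP(\Delta_0+S_j-S'_k\in I).
\]
By \eqref{blackwell}, the probability on the left is at most $|I|/\beta$.

The pair $(Y,Y')$ is split whenever $Y$ accepts and $X$ rejects. This happens infinitely often. Otherwise, by recurrence, it never happens; then $X_n-Y_n$ is monotone, hence constant by stationarity, which is impossible on $\mathscr D$. Since $\Delta_0=\Delta_n$ at the first splitting time $n\ge0$, the law of $\Delta_0$ is absolutely continuous. Set
\[
\psi(\xi)=\big\|\,\EE[e^{i\xi Y_0}\mid e,X]\,\big\|_2\le1 .
\]
Then $\psi(\xi)^2=\EE e^{i\xi\Delta_0}$. By the Riemann--Lebesgue lemma, $\psi(\xi)\to0$ as $|\xi|\to\infty$.

\paragraph{Step 4: three trajectories are rarely close to one deadline.}
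Fix $A>2/\beta$, and take $N$, $G$ and $\lambda_\eps$ from Lemma~\ref{lem:kernel}. For each pair, form the count \eqref{Z} from its two lists, with $x$ equal to its initial difference. Call the three counts $Z_{XY}$, $Z_{XY'}$ and $Z_{YY'}$.

On $E_n$ all three distances are at most $\eps$, and the pairs $(X,Y)$ and $(X,Y')$ are split. So $\mathcal N=\sum_{n<N}\one_{E_n}$ is at most $Z_{XY}$ and at most $Z_{XY'}$, and it vanishes unless $Z_{YY'}>0$. Hence
\[
\mathcal N\le\big(Z_{XY}\,Z_{XY'}\,\one_{\{Z_{YY'}>0\}}\big)^{1/2}.
\]
Lemmas~\ref{lem:finner} and~\ref{lem:kernel} give
\[
\EE[\mathcal N\mid\mathscr H_0]\le\frac{N\eps}{\sqrt A}\,\big(G(X_0-Y_0)\,G(X_0-Y'_0)\,G(\Delta_0)\big)^{1/2}.
\]
Put $\Lambda_\eps=\int\psi\,d\lambda_\eps$. By conditional independence and Minkowski's inequality,
\begin{align*}
\EE\big[G(X_0-Y_0)G(X_0-Y'_0)\big]&=\big\|\,\EE[G(X_0-Y_0)\mid e,X]\,\big\|_2^2\le\Lambda_\eps^2,\\
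\EE\, G(\Delta_0)&=\int\psi^2\,d\lambda_\eps\le\Lambda_\eps .
\end{align*}
Since $\EE\mathcal N=N\,\PP(E_0)$, the Cauchy--Schwarz inequality yields
\[
\PP(E_0)\le\eps\,A^{-1/2}\Lambda_\eps^{3/2}.
\]
For every $R$ we have $\limsup_{\eps\to0}\Lambda_\eps\le46/\beta+42A\sup_{|\xi|>R}\psi(\xi)$. Letting $R\to\infty$ and using Step~3,
\[
\limsup_{\eps\to0}\frac{\PP(E_0)}\eps\le A^{-1/2}(46/\beta)^{3/2}.
\]
As $A$ is arbitrarily large, this contradicts \eqref{lower}. \qed

\subsection{Proof of Lemma~\ref{lem:attract}}

The joint laws of the input, of $X^{(l)}$ and of its decisions are tight in the product topology. Any limit point $(\tilde X,\tilde a)$ has tight marginals and satisfies $\tilde X_{n+1}=\tilde X_n+\tilde a_n\sigma_n-\tau_n$. Here $\tilde a_n=1$ implies $\tilde X_n\le D_n$, and $\tilde a_n=0$ implies $\tilde X_n\ge D_n$. It is non-anticipating, because independence is preserved by weak limits. By the first step of the proof of Lemma~\ref{lem:law}, there are no ties. So $\tilde X$ is a regular solution.

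Thus $X_0^{(l)}$ converges in law to $X_0$, jointly with the input. By Proposition~\ref{prop:strong}, $X_0$ can be approximated in probability by continuous functions of the input. Joint convergence in law therefore implies convergence in probability.

For the last assertion, put $X^{(l)}_n=x_l$ for $n<s_l$. By \eqref{bounds}, for each $n$ we a.s.\ have $\underline X_n\le X^{(l)}_n\le\overline X_n$ for large $l$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The non-arithmetic case.}
Existence and uniqueness follow from Lemmas~\ref{lem:causal} and~\ref{lem:law} and Proposition~\ref{prop:strong}. Lemma~\ref{lem:attract} with $s_l=-l$ shows that $X_0$ is a function of the past input. By stationarity, it also gives the convergence, uniformly on compact sets.

Given $e$ and $(\sigma_j)_{j\ge0}$, the variable $X_0$ has a density, while $X_n-X_0$ lies in a known finite set. Hence $\PP(X_n=\Phi(e,\sigma_0,\dots,\sigma_{n-1}))=0$ for every measurable $\Phi$. In particular, $\delta_n=X^x_n-X_n$ a.s.\ never vanishes. As $\delta_n\to0$ in probability, it is a.s.\ not eventually constant, so there are infinitely many disagreements. At each of them $|\delta_n|+|\delta_{n+1}|\ge\sigma_n$. The service times at the successive disagreements are i.i.d.\ with law $B$. So $\limsup|\delta_n|>0$ a.s.

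\paragraph{The arithmetic case: necessity.}
If $X$ is strong, then $\chi(e,\sigma)=\exp(2\pi iX_0/h)$ satisfies $\chi\circ\theta=\chi\exp(-2\pi i\tau_0/h)$. Let $\sigma'$ be an independent copy of $\sigma$. The ratio $\chi(e,\sigma)/\chi(e,\sigma')$ is an invariant function of the ergodic sequence $(e,\sigma,\sigma')$, so it is constant. By Fubini's theorem, $\chi$ is a.s.\ a function of $e$ alone. Writing $\chi=\exp(2\pi i\phi/h)$ gives \eqref{cob}.

\paragraph{The arithmetic case: sufficiency.}
We may take $0\le\phi<h$. Subtracting $\phi\circ\theta^n$ from $X_n$ reduces the problem to the case $\tau_0\in h\ZZ$, with the same mean. We look for a solution in $h\ZZ$, so we may also round $D_n$ down to $h\ZZ$. All variables are now discrete. By \eqref{bounds}, the Ces\`aro averages of the shifted joint laws of the input and of $(X^0_n)$ are tight. Any limit point is a weak solution. Let $X$ be an ergodic component of one. It is non-anticipating by Lemma~\ref{lem:causal}.

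Take a conditionally independent copy $Y$, as in Section~\ref{app:strong}. At the successive disagreements, $|X_n-Y_n|$ follows the chain $r\mapsto|r-\sigma|$ on $h\ZZ$. This chain a.s.\ hits $0$, by \eqref{chase} with $\eps=0$, and after that there are no more disagreements. By recurrence there are none at all. As in Section~\ref{app:strong}, ergodicity gives $X=Y$, so $X$ is strong. \qed

\subsection{Proof of Theorem~\ref{thm:queue}}

(a) A trajectory of \eqref{Q} either has no idle time or visits $0$ at some time $n$. In the second case it coincides from then on with the queue started empty at $n$. So every trajectory has a finite total idle time in the future, almost surely. For a weak solution, stationarity forces all idle times to vanish. Such a solution solves \eqref{F}, and hence equals $X$.

Since the idle times of $W^w$ tend to $0$, Lemma~\ref{lem:attract} applies to $X_n^{(l)}=W^w_{(n+l)^+}\circ\theta^{-l}$. This gives the convergence, and shows that $X\ge0$, so that $X$ solves \eqref{Q}. Finally, $W^w_n$ is a function of $e,\sigma_0,\dots,\sigma_{n-1}$, so it a.s.\ differs from $X_n$.

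(b) Suppose that a weak solution $W$ vanishes only finitely often with positive probability. Condition on this invariant event. The law of the input is unchanged, and by recurrence $W$ never vanishes, so it solves \eqref{F}. We show that the queue is saturated.

Stationarity gives $\EE[a_0\sigma_0]=\EE\tau_0$. If H.3 failed, we would have $a_0=1$ a.s., and $\sum_{j<n}(\sigma_j-\tau_j)=W_n-W_0$ would be tight. This is impossible, since the $\sigma_j$ are i.i.d., non-degenerate and independent of $e$. So H.3 holds, and $X=W\ge0$.

We now use the standard device of handing out service times in order of service, which does not change the law of the workload. Describe the queue by $(n,y)$, where $n$ is the next customer to be examined and $y$ is the date at which the server becomes free. One service, of length $\sigma$, leads to
\[
\big(n'+1,\ (y\vee T_{n'})+\sigma\big),\qquad n'=\min\{j\ge n:\ T_j+D_j\ge y\}.
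\]
This map is non-decreasing in $(n,y)$. Run it from $(0,0)$ and from $(0,X_0)$ with the same service times. The second system never idles, and each service ends no later in the first system than in the second. So the total idle time of the first is at most $X_0$. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}

If $\tau_0\le\sigma_0\wedge D_0$ a.s., then $\tau_0\le\operatorname{ess\,inf}\sigma_0<\beta$. The queue is saturated, and Theorem~\ref{thm:queue}(a) applies. Assume the contrary. We first show that for every $K$ there is $M$ such that
\begin{equation}\label{merge}
\inf_{x,y\in[0,K]}\PP(W^x_M=W^y_M)>0 .
\end{equation}
If $\PP(\sigma_0<\tau_0)>0$, choose $\eta>0$ with $\PP(\sigma_0<\tau_0-\eta)>0$. A run of more than $K/\eta$ such customers sends $[0,K]$ to $0$.

There remains the case where $\tau_0\le\operatorname{ess\,inf}\sigma_0<\beta$ a.s.\ and $\PP(D_0\le\tau_0-\eta)>0$ for some $\eta>0$. Let $\PP^-$ be the law of the input when every pair is conditioned on $D_n\le\tau_n-\eta$. Let $\PP^+$ be its law when every pair is conditioned on $\tau_n\le D_n$. Both satisfy H.1--H.3. On finitely many coordinates, both are bounded by a multiple of $\PP$.

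The stationary solution of \eqref{F} under $\PP^-$ is negative with positive probability. Otherwise we would have $X_n\ge\tau_n\ge D_n+\eta$ at every rejection, and $X-\eta/2$ would be a second solution. By the convergence in Theorem~\ref{thm:main}(a), it follows that
\[
\PP(X^z_n<0\text{ for some }n)>0\qquad\text{for every }z .
\]

Under $\PP^+$, Remark~\ref{rem:inv} applies. The stationary solution has an absolutely continuous law $\pi^+$ on $[0,\infty)$. Let $z$ have law $\pi^+$ and be independent of an input with law $\PP$. Almost surely $X^z_n\notin\{0,D_n\}$ for all $n$. If $X^z_n$ becomes negative, then \eqref{Q} sends a whole neighbourhood of $z$ to $0$ at the first such time. So there are $\rho,\delta>0$ and $L$ such that, with probability at least $\delta$, $L$ steps of \eqref{Q} send $[z-\rho,z+\rho]\cap[0,\infty)$ to one point.

Now choose $M'$ so large that, for all $x,y\in[0,K]$, both $W^x_{M'}$ and $W^y_{M'}$ are within $\rho$ of $X_{M'}$ with $\PP^+$-probability at least $1-\delta/2$. Run $M'$ steps under $\PP^+$ and then $L$ steps under $\PP$. We obtain
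\[
\PP(W^x_{M'+L}=W^y_{M'+L})\ge\PP(\tau_0\le D_0)^{M'}\,\delta/2,
\]
which proves \eqref{merge}.

For large $K$ there are infinitely many times at which $\overline X_n\le K$. These are stopping times, and at each of them all trajectories started in $[0,K]$ lie in $[0,K]$. Repeated use of \eqref{merge} gives $\sup_{x,y\le K}\PP(W^x_n\ne W^y_n)\to0$. For $n<n'$,
\[
\PP\big(W^0_n\circ\theta^{-n}\ne W^0_{n'}\circ\theta^{-n'}\big)\le\PP(\overline X_0>K)+\sup_{x\le K}\PP(W^x_n\ne W^0_n).
\]
Hence there is a function $W_0$ of the input with $\PP(W^0_n\circ\theta^{-n}\neq W_0)\to0$. It defines a strong solution $W$, with which every $W^w$ eventually coincides.

In particular the queue is not saturated, by Theorem~\ref{thm:queue}(a). By Theorem~\ref{thm:queue}(b), any weak solution visits $0$, and so it eventually coincides with $W$. By stationarity it is equal to $W$. \qed

\subsection{Proof of Corollaries~\ref{cor:mv} and~\ref{cor:sv}}

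For Corollary~\ref{cor:mv}, put $L_n=\lfloor\tau_n/b\rfloor+1$. If $W_n\ge0$, then $J_n\le L_n$. After customer $n$, insert $L_n$ fictitious customers with zero inter-arrival time, zero patience, and service times $V_{n,1},\dots,V_{n,L_n}$. For non-negative values, the free recursion of the enlarged input, observed at the real customers, is \eqref{MV}.

The stationary version of the enlarged environment is the Kakutani tower over $e$ with integrable height $1+L_0$. It is ergodic, and its mean inter-arrival time is $\EE\tau_0/(1+\EE L_0)\in(0,b)$. So H.1--H.3 hold. Conditioning on customer $0$ being real gives back the original input.

Every weak solution of the enlarged free recursion is non-negative at real customers. Indeed, it has rejections at arbitrarily negative times, its value at a rejection is positive, and non-negativity at real customers then propagates forward. Conversely, a weak solution of \eqref{MV} lifts to the tower. Theorem~\ref{thm:main}(a) now gives existence, uniqueness and the absence of coupling. Convergence follows from Lemma~\ref{lem:attract}, with $s_l$ the position of the $l$th real customer before time $0$.

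In the arithmetic case, \eqref{cob} is necessary by the same argument as for \eqref{F}. It is sufficient because it lifts to the tower: assign the value $\phi\circ\theta^{n+1}$ to the fictitious customers that follow customer $n$.

For Corollary~\ref{cor:sv}, replace $(\tau_n,D_n,\sigma_n)$ in \eqref{F} by $(\tau_n-\sigma_n,\ \tau_n-\sigma_n,\ V_n)$. Assumptions H.1--H.3 hold, because $\tau_0-\sigma_0\le\operatorname{ess\,inf}V_0<\EE V_0$. As in Remark~\ref{rem:inv}, the half-line $[0,\infty)$ is invariant and contains every weak solution. On this half-line the recursion coincides with \eqref{SV}. \qed

\end{document}
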